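# When All $m^2$ Points Are Required in $L_2$ Marcinkiewicz–Zygmund Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact discretization of the $L_2$ norm on an $m$-dimensional complex function space takes $m^2$ weighted points in the worst case. We locate the distortion $\varepsilon$ at which the first point can be saved. If $m$ equals $q+1$, $q+2$, or $q^2+q+1$ for a prime power $q$, the worst-case number of points is $m^2$ if and only if
$$\varepsilon<\frac1{2m-1}.$$
In every sufficiently large dimension the threshold lies between $1/(2m)$ and $1/(2m-1)$. For real spaces, where the full count is $m(m+1)/2$, it equals $1/m$ for every $m\ge2$. The complex transition is sharp: at distortion $t/m$ with fixed $t>1/2$, the saving has order $m$. Earlier quantitative lower bounds reached $m^2$ only for $\varepsilon\lesssim m^{-3/2}$ and required a maximal equiangular tight frame. Our hard spaces are explicit and do not depend on Zauner's conjecture.

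## 1. Introduction

Let $\mathcal F\subseteq L_2(\Omega,\nu)$ be an $m$-dimensional space of everywhere defined complex functions. Points $x_1,\dots,x_n$ with weights $w_i>0$ satisfy a *Marcinkiewicz–Zygmund (MZ) inequality* with distortion $0\le\varepsilon<1$ if
$$(1-\varepsilon)\|f\|_{L_2}^2\le\sum_{i=1}^n w_i|f(x_i)|^2\le(1+\varepsilon)\|f\|_{L_2}^2\qquad\text{for all }f\in\mathcal F.\tag{MZ}$$
See [8] for a survey. Following Bartel [1], let $\mathcal N(m,\varepsilon)$ be the least $n$ such that every such space admits (MZ) with at most $n$ points.

Using upper bounds from exact discretization [2] and spectral sparsification [3], Bartel proved
$$\mathcal N(m,0)=m^2\qquad\text{and}\qquad\mathcal N(m,\varepsilon)\asymp\min\{m^2,m/\varepsilon^2\}.\tag{1.1}$$
We ask how far the equality in (1.1) extends, that is, we study
$$\varepsilon_m:=\sup\{\varepsilon:\mathcal N(m,\varepsilon)=m^2\}.$$

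The bounds in [1] leave a wide range. The upper bound falls below $m^2$ only when $\varepsilon$ has order $m^{-1/2}$. For $\varepsilon>0$, the complete-graph and Singer lower bounds never exceed $m^2-m+1$. If $\mathbb C^m$ contains a *maximal* equiangular tight frame (ETF), meaning one with $m^2$ vectors, then [1, Corollary 3.4] gives
$$\mathcal N(m,\varepsilon)\ge\frac{m^2(1-\varepsilon^2)}{1+m\varepsilon^2}.\tag{1.2}$$
The existence of these frames in all dimensions is Zauner's conjecture. Estimate (1.2) is the limit of the trace-variance method of [1], and it yields only $\varepsilon_m\ge(m^3+m^2-m)^{-1/2}$.

Our main result determines the threshold exactly in infinitely many dimensions, and up to a factor $1+O(1/m)$ in the others.

**Theorem 1.1.** *For every $m\ge2$ we have $\mathcal N(m,\frac1{2m-1})\le m^2-1$.*

*(i) Suppose that $m\in\{q+1,\,q+2,\,q^2+q+1\}$ for a prime power $q$, or that $\mathbb C^m$ contains a maximal ETF. Then*
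$$\mathcal N(m,\varepsilon)=m^2\iff\varepsilon<\frac1{2m-1},\qquad\text{and}\qquad\mathcal N\Big(m,\frac1{2m-1}\Big)=m^2-1.$$

*(ii) As $m\to\infty$ through all integers,*
$$2m-1\le\varepsilon_m^{-1}\le2m-(3-2\sqrt2)+o(1).$$
*In particular, $\mathcal N(m,\frac1{2m})=m^2$ for all sufficiently large $m$.*

Part (i) includes every $2\le m\le15$. The real case is simpler and is settled in all dimensions by Theorem 4.1.

Thus $\mathcal N$ has a second transition, at $\varepsilon\sim1/(2m)$, far below the one at $m^{-1/2}$ in (1.1). The next result shows that it is sharp.

**Theorem 1.2.** *Fix $t>0$ and put $\Delta_m=m^2-\mathcal N(m,t/m)$. If $t\le1/2$, then $\Delta_m=0$ for all large $m$. If $t>1/2$, then*
$$(\sqrt{2t}-1)^2\le\liminf_{m\to\infty}\frac{\Delta_m}m\le\limsup_{m\to\infty}\frac{\Delta_m}m\le\begin{cases}2t-1,&t<1,\\ t^2,&t\ge1.\end{cases}$$

For comparison, the conditional bound (1.2) gives $\Delta_m\le(t^2+o(1))m$. Theorem 1.2 removes the hypothesis on this scale and improves the constant for $t<1$. We do not determine the limit of $\Delta_m/m$ for $t>1/2$, nor whether $\varepsilon_m=1/(2m-1)$ in every dimension.

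The upper bound on $\varepsilon_m$ is elementary: omit the point that contributes least and rescale. The work lies in finding spaces on which no reweighting of the other $m^2-1$ points does better. We express each weight as the difference of two positive linear functionals of the Gram matrix. The resulting obstruction is optimal if every dual matrix of the frame has a single positive eigenvalue, of the right size.

Maximal ETFs have this property, but it does not force equiangularity. We obtain it by placing Singer ETFs on the blocks of a design with exactly $m$ blocks. For part (ii) we perturb a complex edge frame of the complete directed graph.

Several ingredients have precedents. Placing small frames on blocks is the idea behind Steiner ETFs [9]. Bodmann and Haas [4] adjoined the whole standard basis to a Singer ETF and obtained weighted 2-designs with $m^2+1$ vectors. Our first family uses all but one of those vectors, with different masses. Our third family is essentially the Gabor frame of a difference set [5].

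Bases of rank-one matrices that sum to the identity are known in quantum information as minimal informationally complete measurements. They are often compared by Hilbert–Schmidt criteria, for which maximal ETFs are the only optimizers [10]. Zhu and Wang [12] give explicit families approaching that benchmark. The criterion that arises here is the trace norm, see Remark 3.3. The constant $2m-1$ also occurs in optimal wire cutting [6], where the number of measurement outcomes is unrestricted.

Section 2 develops the obstruction. Sections 3 and 4 prove the two parts of Theorem 1.1, and Section 5 proves Theorem 1.2.

**Notation.** We write $\preceq$ for the Loewner order, $\|\cdot\|_1$ for the trace norm, and $X_+$ for the positive part of a Hermitian matrix. Further, $[m]=\{1,\dots,m\}$, and $\mathbf 1_B$ is the indicator vector of $B\subseteq[m]$.

## 2. Matrix formulation and the dual obstruction

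### 2.1. Omitting points from an exact rule

By (1.1), every $m$-dimensional space has an exact rule with $N\le m^2$ points. In an orthonormal basis, with the weights absorbed into the evaluation vectors, it reads
$$\sum_{i=1}^Nu_iu_i^*=I.\tag{2.1}$$

**Lemma 2.1.** *If $\sum_{i\in K}u_iu_i^*\preceq\lambda I$ with $\lambda<1$, then the points outside $K$ support (MZ) with distortion $\lambda/(2-\lambda)$. In particular, $\mathcal N(m,\frac1{2m-1})\le m^2-1$ for $m\ge2$.*

*Proof.* The remaining sum has spectrum in $[1-\lambda,1]$. Multiply it by $2/(2-\lambda)$. For the last claim we may assume $N=m^2$. Taking the trace of (2.1) gives an $i$ with $\|u_i\|_2^2\le1/m$, and we use $K=\{i\}$ and $\lambda=1/m$. ∎

### 2.2. Dual matrices

Let $v_1,\dots,v_N$ span $\mathbb C^m$, and give the point $i\in[N]$ a mass $\nu_i>0$. The functions $i\mapsto v_i^*a$, $a\in\mathbb C^m$, form an $m$-dimensional space. Assign weight zero to omitted points and put
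$$T=\sum_i\nu_iv_iv_i^*,\qquad M=\sum_iw_iv_iv_i^*.$$
Then (MZ) is equivalent to
$$(1-\varepsilon)T\preceq M\preceq(1+\varepsilon)T.\tag{2.2}$$

We call the family *full* if $N=m^2$ and there are Hermitian *dual matrices* $D_i$ with $v_j^*D_iv_j=\delta_{ij}$. In that case
$$w_i=\operatorname{tr}(D_iM),\qquad\nu_i=\operatorname{tr}(D_iT).$$

**Lemma 2.2.** *Consider a full family. Suppose that $A_i\succeq0$, $A_i\succeq D_i$, and $\operatorname{tr}(A_iT)\le L\nu_i$. Then (2.2) implies*
$$w_i\ge\big(1-(2L-1)\varepsilon\big)\nu_i.$$
*If such an $A_i$ exists for every $i$, then $\mathcal N(m,\varepsilon)=m^2$ for $\varepsilon<1/(2L-1)$.*

*Proof.* With $C_i=A_i-D_i\succeq0$ we have
$$w_i=\operatorname{tr}(A_iM)-\operatorname{tr}(C_iM)\ge(1-\varepsilon)\operatorname{tr}(A_iT)-(1+\varepsilon)\operatorname{tr}(C_iT).\tag{2.3}$$
Now insert $\operatorname{tr}(C_iT)=\operatorname{tr}(A_iT)-\nu_i$. ∎

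The proof does not assume $w_j\ge0$, so allowing negative weights does not help on these spaces.

### 2.3. Extremal families

Put $\psi_i=D_iv_i$. We call a full family *extremal* if, for every $i$, the matrix $D_i$ has exactly one positive eigenvalue, counted with multiplicity, and $\psi_i^*T\psi_i=m\nu_i$.

**Proposition 2.3.** *For an extremal family the following hold.*

1. *Every point is needed when $\varepsilon<1/(2m-1)$.*
2. *We have $T\psi_i=m\nu_iv_i$, and the vectors $\sqrt{m\nu_i}\,T^{-1/2}v_i$ form a unit-norm tight frame.*
3. *If $\varepsilon=1/(2m-1)$ and two points $i\ne j$ are omitted, then $v_i^*T^{-1}v_j=0$.*

*Proof.* For $x\in\mathbb C^m$ let $z=x-(\psi_i^*x)v_i$. Then $v_i^*D_iz=0$ and
$$z^*D_iz=x^*D_ix-|\psi_i^*x|^2.$$
If this number were positive, $D_i$ would be positive definite on the plane spanned by $v_i$ and $z$. Hence $D_i\preceq A_i:=\psi_i\psi_i^*$, and Lemma 2.2 with $L=m$ proves the first claim.

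By Cauchy–Schwarz,
$$1=|\psi_i^*v_i|^2\le(\psi_i^*T\psi_i)(v_i^*T^{-1}v_i)=m\nu_i\,v_i^*T^{-1}v_i.$$
Both ends sum to $m^2$ over $i$. So equality holds for every $i$, which gives the second claim.

In the situation of the third claim, (2.3) is an equality for $i$ and for $j$. Two positive semidefinite matrices whose product has trace zero have product zero. Therefore
$$M\psi_j=(1-\varepsilon)T\psi_j,\qquad C_i\big((1+\varepsilon)T-M\big)=0.$$
Applying the second identity to $\psi_j$ gives $C_iT\psi_j=0$, so $C_iv_j=0$. It follows that $|\psi_i^*v_j|^2=v_j^*(D_i+C_i)v_j=0$. Finally, $\psi_i=m\nu_iT^{-1}v_i$. ∎

## 3. ETF-based construction

### 3.1. Singer ETFs on the blocks of a design

Call $k$ *admissible* if $k\in\{1,2\}$ or $k-1$ is a prime power, and put $n_k=k^2-k+1$. For admissible $k$ there are $n_k$ vectors $\varphi_j\in\mathbb C^k$, with all entries of modulus one, such that
$$\sum_j\varphi_j\varphi_j^*=n_kI,\qquad|\varphi_i^*\varphi_j|^2=k-1\quad(i\ne j).\tag{3.1}$$
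For $k=1$ take the scalar $1$. For $k=2$ take $(1,\zeta)$ with $\zeta^3=1$. For $k\ge3$ take the harmonic ETF of a Singer difference set, see [11] and [1, Section 3.3].

Let $\mathcal B$ consist of exactly $m$ subsets of $[m]$, called blocks. Assume that their sizes are admissible and that any two distinct elements of $[m]$ lie in exactly one common block. On the coordinates of each block $B$ place the $n_B:=n_{|B|}$ vectors (3.1), extended by zero. Give each of them mass $t_B/n_B$, where $t_B>0$. The number of vectors is
$$\sum_{B\in\mathcal B}|B|(|B|-1)+m=m^2,$$
and $T$ is diagonal with entries $T_l=\sum_{B\ni l}t_B$.

**Lemma 3.1.** *Suppose that for each block $B$ there is $f_B\in\mathbb R^m$ with*
$$f_B\le\mathbf 1_B,\qquad\sum_{l\in B'}f_B(l)=\delta_{BB'}\quad(B'\in\mathcal B),\tag{3.2}$$
*and*
$$\sum_{l\in B}\big(|B|-1+f_B(l)\big)^2\,T_l=m\,n_Bt_B.\tag{3.3}$$
*Then the family is extremal.*

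*Proof.* For a vector $\varphi$ on a block $B$ of size $k$, set
$$D_\varphi=\frac1{n_B}\Big(\varphi\varphi^*-\operatorname{diag}(\mathbf 1_B-f_B)\Big).$$
If $\varphi'$ belongs to the block $B'$, then
$$n_B\,\varphi'^*D_\varphi\varphi'=|\varphi^*\varphi'|^2-|B\cap B'|+\delta_{BB'}.$$
For $B'\ne B$ the blocks share at most one coordinate, so this is zero. For $B'=B$ and $\varphi'\neq\varphi$ it is zero by (3.1). For $\varphi'=\varphi$ it equals $n_B$. Thus the $D_\varphi$ are dual matrices.

By (3.2), $D_\varphi$ is a positive rank-one matrix minus a positive semidefinite one. Since $\varphi^*D_\varphi\varphi=1$, it has exactly one positive eigenvalue. The vector $\psi=D_\varphi\varphi$ is supported on $B$ and has entries $(k-1+f_B(l))\varphi(l)/n_B$. Hence (3.3) says precisely that $\psi^*T\psi=mt_B/n_B$. ∎

### 3.2. Three extremal families

**Theorem 3.2.** *Let $q$ be a prime power. Extremal families exist in the dimensions $q+1$, $q+2$, and $q^2+q+1$.*

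*Proof.* Put $k=q+1$. In each case (3.2) follows directly from the formulas for $f_B$, and we check (3.3).

*(a) One block and singletons, $m=k$.* Take $B_0=[m]$ and $B_l=\{l\}$ for $2\le l\le m$, with
$$t_{B_0}=m-1,\qquad t_{B_l}=1,\qquad f_{B_0}=e_1,\qquad f_{B_l}=e_l-e_1.$$
Then $T=\operatorname{diag}(m-1,m,\dots,m)$. For a singleton both sides of (3.3) equal $m$. For $B_0$ the left side is
$$m^2(m-1)+(m-1)^3m=m\,n_m(m-1).$$

*(b) Near-pencil, $m=k+1$.* Take $B_0=\{2,\dots,m\}$ and $B_l=\{1,l\}$ for $2\le l\le m$, with
$$t_{B_0}=n_k,\qquad t_{B_l}=2k-1,\qquad f_{B_0}=\frac{\mathbf 1_{B_0}-e_1}k,\qquad f_{B_l}=e_l-f_{B_0}.$$
Then $T_1=k(2k-1)$ and $T_l=k(k+1)$ for $l\ge2$. For $B_0$ the left side of (3.3) is $k(n_k/k)^2k(k+1)=mn_k^2$. For $B_l$ it is
$$\Big(1+\frac1k\Big)^2k(2k-1)+\Big(2-\frac1k\Big)^2k(k+1)=3m(2k-1).$$

*(c) Projective plane, $m=n_k$.* Take the $m$ lines of the projective plane over $\mathbb F_q$, with
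$$t_B=1,\qquad f_B=\frac1q\Big(\mathbf 1_B-\frac1k\mathbf 1_{[m]}\Big).$$
Then $T=kI$ and $f_B=1/k$ on $B$. The left side of (3.3) is $k(n_k/k)^2k=mn_k$. ∎

By the de Bruijn–Erdős theorem [7], these are the only three types of block system with at most $m$ blocks of size at least two.

*Proof of Theorem 1.1(i).* Let $v_1,\dots,v_{m^2}$ be a maximal ETF of unit vectors, so that $|v_i^*v_j|^2=1/(m+1)$ for $i\ne j$. With $\nu_i=1/m$ we have
$$T=I,\qquad D_i=\frac{(m+1)v_iv_i^*-I}{m},\qquad\psi_i=v_i.$$
This family is therefore extremal as well. The stated equivalence now follows from Lemma 2.1, Proposition 2.3, and Theorem 3.2.

It remains to find a space on which at most one point can be omitted at $\varepsilon=1/(2m-1)$. For a maximal ETF and for the families (b) and (c), we have $v_i^*T^{-1}v_j\ne0$ for all $i,j$. Indeed, in (b) and (c) distinct blocks meet in exactly one coordinate, and $T$ is constant on each block of size $k$. On a block $\{1,l\}$ the product is $1/T_1+\zeta/T_l$ with $\zeta^3=1$. So Proposition 2.3(3) applies.

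In (a), two vectors on $B_0$ satisfy
$$|\varphi^*T^{-1}\varphi'|\ge\frac1m\Big(\sqrt{m-1}-\frac1{m-1}\Big)>0,$$
so they cannot both be omitted. Raise the singleton masses to $1+\tau$. The weights satisfying (2.2) stay bounded as $\tau\to0$. By compactness, for small $\tau>0$ it is still impossible to omit two vectors on $B_0$. For a singleton, Lemma 2.2 now applies with $A=e_le_l^*$ and $L=(m+\tau)/(1+\tau)<m$. Hence no singleton can be omitted. ∎

**Remark 3.3.** For an extremal family, the matrices $\nu_iT^{-1/2}v_iv_i^*T^{-1/2}$ form a minimal informationally complete measurement. Its dual matrices $T^{1/2}D_iT^{1/2}/\nu_i$ have trace one and the single positive eigenvalue $m$. Their trace norm is thus $2m-1$, the same as for a maximal ETF. Family (a) contains orthogonal vectors, so this value does not characterize ETFs.

## 4. Graph-based construction

### 4.1. The real threshold

Let $\mathcal N_{\mathbb R}$ be the analogue of $\mathcal N$ for real spaces. By [1, Remark 2.7], $\mathcal N_{\mathbb R}(m,0)=m(m+1)/2$. Here the complete-graph space of [1] already gives the exact threshold.

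**Theorem 4.1.** *For every $m\ge2$, we have $\mathcal N_{\mathbb R}(m,\varepsilon)=m(m+1)/2$ if and only if $\varepsilon<1/m$.*

*Proof.* An exact rule with $m(m+1)/2$ points contains a vector with $\|u_i\|_2^2\le2/(m+1)$. Lemma 2.1 removes it with distortion $1/m$.

Conversely, consider the functions $f_a(\{i,j\})=a_i-a_j$, $i<j$, on the edges of the complete graph with $m+1$ vertices and counting measure. The choices $a=e_i-e_j$ and $a=e_i+e_j$ give squared norms $2(m+1)$ and $2(m-1)$. The two functions have equal moduli on every edge except $\{i,j\}$. Omitting that edge therefore forces $(1-\varepsilon)(m+1)\le(1+\varepsilon)(m-1)$, that is, $\varepsilon\ge1/m$. ∎

### 4.2. A complex edge frame

Fix $\omega>1$ and let $m$ be large. Implied constants in the rest of this section depend only on $\omega$. Put
$$\eta=e^{\mathrm i\pi/4},\qquad c=\frac1{\sqrt2},\qquad h=1-c,\qquad d=\sqrt{2h/m}.$$
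With $\mathbf 1=\mathbf 1_{[m]}$, we use the $m^2$ vectors
$$v_{ij}=e_i-\eta e_j\quad(i\ne j,\ \text{mass }1),\qquad v_i=e_i+d\mathbf 1\quad(\text{mass }\omega).\tag{4.1}$$
The matrix $T$ acts on $\mathbf 1$ and on $\mathbf 1^\perp$ by the respective scalars
$$\theta_0=2h(m-1)+\omega(1+md)^2,\qquad\theta_1=2(m-h)+\omega.$$

We identify a Hermitian matrix $D$ with the form $x\mapsto x^*Dx$ and write $\|D\|_T=\|T^{1/2}DT^{1/2}\|_1$. The matrix $D^+=T^{-1/2}(T^{1/2}DT^{1/2})_+T^{-1/2}$ satisfies
$$D^+\succeq0,\qquad D^+\succeq D,\qquad2\operatorname{tr}(D^+T)=\|D\|_T+\operatorname{tr}(DT).\tag{4.2}$$
For a linear form $\ell(x)=u^*x$ put $\|\ell\|^2=u^*Tu$. Then $\|\operatorname{Re}(\ell\,\overline{\ell'})\|_T\le\|\ell\|\,\|\ell'\|$.

Let $\mu=m^{-1}\sum_lx_l$, $\xi_i=x_i-\mu$, and $|\xi|^2=\sum_i|\xi_i|^2$. The spectrum of $T$ gives
$$\Big\|\sum_ia_i\xi_i+b\mu\Big\|^2=\theta_1\Big(\sum_i|a_i|^2-\frac1m\Big|\sum_ia_i\Big|^2\Big)+|b|^2\frac{\theta_0}m.\tag{4.3}$$
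In particular, $\|\xi_i\|^2=2m+O(1)$ and $\|\mu\|^2=2h(1+\omega)+O(m^{-1/2})$.

**Lemma 4.2.** *For large $m$ the family (4.1) is full. Its dual matrices are*
$$D_i=\frac{H_i}\alpha+\frac G{m\Gamma},\qquad D_{ij}=-\operatorname{Re}(\eta x_i\bar x_j)+cd(D_i+D_j)+\frac{cd^2}\Gamma G,$$
*where*
$$G=m(m-h)|\mu|^2-h|\xi|^2,\qquad H_i=(m-2h)\operatorname{Re}(\xi_i\bar\mu)-h|\xi_i|^2+\frac hm|\xi|^2,$$
*and $\alpha=md\,(1+O(m^{-1/2}))$, $\Gamma=m^2d^2(1+O(m^{-1/2}))$.*

*Proof.* The form $G_i=m\operatorname{Re}(x_i\bar\mu)-h|x_i|^2$ vanishes at every $v_{kl}$, because $\operatorname{Re}(1-\eta)=h$. Expanding $x_i=\xi_i+\mu$ shows that $G=\sum_iG_i$ and $H_i=G_i-G/m$. At $v_l$ we have $\mu=d+1/m$ and $\xi_i=\delta_{il}-1/m$. Hence $H_i(v_l)=\alpha(\delta_{il}-1/m)$ and $G(v_l)=\Gamma$, where
$$\alpha=(m-2h)\Big(d+\frac1m\Big)-h\Big(1-\frac2m\Big),\qquad\Gamma=m(m-h)\Big(d+\frac1m\Big)^2-h\Big(1-\frac1m\Big).$$
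This proves the formula for $D_i$.

The form $-\operatorname{Re}(\eta x_i\bar x_j)$ equals $1$ at $v_{ij}$ and $\operatorname{Re}\eta^2=0$ at $v_{ji}$. It vanishes at the other edge vectors. At $v_l$ it equals $-cd^2-cd(\delta_{il}+\delta_{jl})$, which the remaining terms of $D_{ij}$ cancel. ∎

### 4.3. The threshold in all large dimensions

*Proof of Theorem 1.1(ii).* The left inequality is Lemma 2.1. For the right one we construct the majorants required in Lemma 2.2.

*Vertex vectors.* Since $\|G\|_T=O(m^2)$, we have
$$\|D_i\|_T\le\frac{m\|\xi_i\|\|\mu\|+O(m)}\alpha+O(1)=m\sqrt{2(1+\omega)}+O(\sqrt m).$$
As $\sqrt{2(1+\omega)}<2\omega$, (4.2) gives $\operatorname{tr}(D_i^+T)\le m\omega$ for large $m$.

*Edge vectors.* Put
$$z=\eta-\frac{cd(m-2h)}\alpha=\mathrm ic+O(m^{-1/2}).$$
Insert $x_i=\xi_i+\mu$ and $x_j=\xi_j+\mu$ in $D_{ij}$. The term $-c|\mu|^2$ from the first summand cancels the leading $|\mu|^2$ term of $cd^2G/\Gamma$, and we obtain
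$$D_{ij}=-\operatorname{Re}\big(\eta\xi_i\bar\xi_j+z\xi_i\bar\mu+\bar z\xi_j\bar\mu\big)-\frac{ch}m\big(|\xi_i|^2+|\xi_j|^2\big)+\frac{ch}{m^2}|\xi|^2+R\tag{4.4}$$
with $\|R\|_T=O(m^{-1/2})$. Define
$$\ell_1=\eta\xi_i+z\mu,\qquad\ell_2=\xi_j+\eta\bar z\mu,\qquad\ell=\ell_1-\ell_2.$$
The first term of (4.4) equals $-\operatorname{Re}(\ell_1\bar\ell_2)+\operatorname{Re}(\bar\eta z^2)|\mu|^2$. For large $m$ this is at most $|\ell|^2/4$, since $\operatorname{Re}(\bar\eta z^2)\to-c^3<0$.

For the second term we use $|\xi_i|^2+|\xi_j|^2\ge\frac12|\eta\xi_i-\xi_j|^2$. The form $|\eta\xi_i-\xi_j|^2$ differs from $|\ell|^2$ by $O(\sqrt m)$ in $\|\cdot\|_T$. Absorbing the errors by means of (4.2), we get
$$D_{ij}\preceq A_{ij}:=\Big(\frac14-\frac{ch}{2m}\Big)|\ell|^2+\frac{ch}{m^2}|\xi|^2+R',$$
where $R'\succeq0$ and $\operatorname{tr}(R'T)=O(m^{-1/2})$. In particular, $A_{ij}\succeq0$.

We have $|\eta-1|^2=2h$, $|z-\eta\bar z|^2\to1+c$, and $2h(1+c)=1$. So (4.3) yields
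$$\|\ell\|^2=\theta_1\Big(2-\frac{2h}m\Big)+1+\omega+o(1)=4m-8h+1+3\omega+o(1).$$
In $\operatorname{tr}(A_{ij}T)$, the two terms with the factor $ch$ contribute $-2ch+o(1)$ and $2ch+o(1)$. Thus
$$\operatorname{tr}(A_{ij}T)=m-2h+\frac{1+3\omega}4+o(1).$$

This exceeds $m$ for large $m$, so it serves as $L$ for all vectors of the family. Lemma 2.2 gives
$$\limsup_{m\to\infty}\,(\varepsilon_m^{-1}-2m)\le\frac{3\omega-1}2-4h.$$
As $\omega\downarrow1$, the right side tends to $2\sqrt2-3<0$. ∎

## 5. The number of points beyond the threshold

### 5.1. Omitting many points

We apply the upper barrier of Batson, Spielman, and Srivastava [3] to the points that are removed.

**Proposition 5.1.** *Let $1\le k<m^2$ and suppose that $\lambda:=(\sqrt m+\sqrt k)^2/(m^2-k)<1$. Then $\mathcal N(m,\frac\lambda{2-\lambda})\le m^2-k$.*

*Proof.* Start from (2.1) and put
$$n=m^2-k,\qquad p=\frac{n\sqrt m}{\sqrt m+\sqrt k},\qquad\sigma=\frac{\sqrt m+\sqrt k}{n\sqrt k}.$$
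Let $S$ be the sum of the matrices $u_iu_i^*$ removed so far. We maintain a number $\beta>\lambda_{\max}(S)$ with $\operatorname{tr}(\beta I-S)^{-1}\le p$. Initially $S=0$ and $\beta=m/p$.

With $R=((\beta+\sigma)I-S)^{-1}$, the nonnegative numbers
$$U_i=\frac{u_i^*R^2u_i}{\sigma\operatorname{tr}R^2}+u_i^*Ru_i$$
sum to at most $1/\sigma+p=n$. While more than $n$ points remain, one of them has $U_i<1$. Then $\lambda_{\max}(S+u_iu_i^*)<\beta+\sigma$, and the Sherman–Morrison formula gives
$$\operatorname{tr}\big((\beta+\sigma)I-S-u_iu_i^*\big)^{-1}=\operatorname{tr}R+\frac{u_i^*R^2u_i}{1-u_i^*Ru_i}\le\operatorname{tr}R+\sigma\operatorname{tr}R^2\le\operatorname{tr}(\beta I-S)^{-1}.$$
We remove this point and increase $\beta$ by $\sigma$. After at most $k$ steps, at most $n$ points remain and $\beta\le m/p+k\sigma=\lambda$. Lemma 2.1 finishes the proof. ∎

### 5.2. A bordered Singer ETF

For the converse we complete a Singer ETF to $m^2$ vectors, using the standard vectors of [1, Lemma 2.5]. Their masses are large enough that none of them can be omitted, yet they hardly change $T$ on the Singer coordinates.

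**Proposition 5.2.** *Fix $t>1/2$. There are $m$-dimensional spaces on $m^2$ points on which every MZ inequality with distortion $t/m$ omits at most $(t^2+o(1))m$ points. If $t<1$, at most $(2t-1+o(1))m$ points are omitted.*

*Proof.* Let $s\le m$ be the largest admissible integer and put $r=m-s$. The prime number theorem gives $r=o(m)$. Choose $b=b_m\to\infty$ with $b^2(r+1)/m\to0$, and take the following $m^2$ vectors.

| vectors | range | mass |
|---|---|---|
| $\varphi_j$ from (3.1), supported on $[s]$ | $1\le j\le n_s$ | $1/n_s$ |
| $e_l$ | $2\le l\le s$ | $1/b$ |
| $e_a$ | $s<a\le m$ | $b$ |
| $e_l+e_a,\ e_l+\mathrm ie_a$ | $l\le s<a$ | $b/m$ |
| $e_l+e_a,\ e_l+\mathrm ie_a$ | $s<l<a$ | $b^2/m$ |

The leading $s\times s$ block of $T$ is diagonal with entries $1+o(1)$, and $T_{aa}=O(b)$ for $a>s$. Assume (2.2) with $\varepsilon=t/m$. Put $g_v=w_v-\nu_v$ and $E=M-T=\sum_vg_vvv^*$, so that $|E_{ij}|\le\varepsilon\sqrt{T_{ii}T_{jj}}$. All estimates below are uniform in the weights.

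*Only Singer vectors can be omitted.* For $l<a$ and $a>s$ we have $E_{la}=g_{e_l+e_a}-\mathrm ig_{e_l+\mathrm ie_a}$. These two deviations are therefore $O(\sqrt b/m)$ if $l\le s$, and $O(b/m)$ otherwise. The entry $E_{aa}$ then gives $g_{e_a}=O(\sqrt b)$.

Put $\bar g=\sum_jg_{\varphi_j}$. The entry $E_{11}$, followed by the entries $E_{ll}$ with $2\le l\le s$, gives
$$|\bar g|+|g_{e_l}|=O\big((r+1)\sqrt b/m\big)=o(1/b).$$
Hence $g_v=o(\nu_v)$ for every vector $v$ other than the $\varphi_j$, and its weight is positive for large $m$.

*Counting the omitted vectors.* Let $E'$ be the leading $s\times s$ block of $E$. Its operator norm is at most $(1+o(1))\varepsilon$, and it differs from $\sum_jg_{\varphi_j}\varphi_j\varphi_j^*$ by a diagonal matrix. Since $\varphi_j\varphi_j^*-I$ has zero diagonal, (3.1) gives
$$\operatorname{tr}\big((\varphi_j\varphi_j^*-I)E'\big)=n_sg_{\varphi_j}-\bar g.$$
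For an omitted vector this equals $-1+o(1)$. Suppose that $k\ge1$ vectors are omitted, and let $S$ be the sum of their matrices $\varphi_j\varphi_j^*$. Summing the last identity yields
$$(1-o(1))\,k\le\frac tm\,\|S-kI\|_1.\tag{5.1}$$

By (3.1),
$$\operatorname{tr}S=ks,\qquad\operatorname{tr}S^2=ks^2+k(k-1)(s-1)\le ks(s+k).$$
Thus $\operatorname{tr}(S-kI)^2\le ks^2$ and $\|S-kI\|_1\le\sqrt{ks^3}$. With (5.1) we obtain $k\le(t^2+o(1))s$.

If $t<1$, this implies $k\le s$ for large $m$. Then $(k-x)_+\le k\big(1-\frac x{s+k}\big)^2$ for all $x\ge0$. As $S-kI$ has trace zero,
$$\|S-kI\|_1=2\operatorname{tr}(kI-S)_+\le2k\Big(s-\frac{ks}{s+k}\Big)=\frac{2ks^2}{s+k}.$$
Now (5.1) gives $s+k\le(2t+o(1))s$. ∎

*Proof of Theorem 1.2.* The case $t\le1/2$ follows from Theorem 1.1(ii), and the bounds on the limit superior are Proposition 5.2. For the limit inferior, fix $0<\kappa<(\sqrt{2t}-1)^2$ and apply Proposition 5.1 with $k=\lfloor\kappa m\rfloor$. The resulting distortion is $((1+\sqrt\kappa)^2/2+o(1))/m$, which is less than $t/m$ for large $m$. ∎

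## References

1. F. Bartel, *Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities*, arXiv:2608.25886 (2026).
2. F. Bartel, L. Kämmerer, K. Pozharska, M. Schäfer, and T. Ullrich, *Exact discretization, tight frames and recovery via D-optimal designs*, arXiv:2412.02489.
3. J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).
4. B. G. Bodmann and J. Haas, *Achieving the orthoplex bound and constructing weighted complex projective 2-designs with Singer sets*, Linear Algebra Appl. 511 (2016).
5. I. Bojarovska and V. Paternostro, *Gabor fusion frames generated by difference sets*, Proc. SPIE 9597 (2015).
6. L. Brenner, C. Piveteau, and D. Sutter, *Optimal wire cutting with classical communication*, arXiv:2302.03366.
7. N. G. de Bruijn and P. Erdős, *On a combinatorial problem*, Indag. Math. 10 (1948).
8. F. Dai, E. Kosov, and V. Temlyakov, *A survey of sampling discretization of integral and uniform norms*, arXiv:2603.02459 (2026).
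9. M. Fickus, D. G. Mixon, and J. C. Tremain, *Steiner equiangular tight frames*, Linear Algebra Appl. 436 (2012).
10. A. J. Scott, *Tight informationally complete quantum measurements*, J. Phys. A 39 (2006).
11. J. Singer, *A theorem in finite projective geometry and some applications to number theory*, Trans. Amer. Math. Soc. 43 (1938).
12. X. Zhu and Y. Wang, *Uniformly stable minimal Weyl–Heisenberg measurements approaching the SIC benchmark*, arXiv:2608.11850 (2026).
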